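# A Short Analysis of the Online Greedy Algorithm for Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** online algorithms, submodular functions, min-sum set cover

## Abstract

We consider the online greedy algorithm of Streeter and Golovin, which chooses a schedule of actions for each of $n$ jobs before seeing the job. Their main theorem says that its $(1-\frac1e)$-regret for coverage and its 4-regret for cost are sublinear in $n$. Their proof combines a reduction through "meta-actions", a histogram argument with additive errors, and two concentration inequalities.

We give a proof that uses none of these. Both guarantees come from one linear inequality with a free time parameter $x$. At step $t$, setting $x$ to the horizon $T$ gives the coverage bound, and setting $x=t/2$ gives a telescoping sum for the cost bound. The boundary term of this sum pays for random schedules that end too early. As a result, a single run of the algorithm serves both objectives, and the regret bound for cost improves by a factor of $(\ln n)^{3/2}$.

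## 1 Introduction

This paper reproves the main result of Streeter and Golovin [13, Theorems 8–10]. We treat their algorithm unchanged, for both objectives, with arbitrary integer durations and an arbitrary experts subroutine. The only outside result we use is the standard regret bound for randomized weighted majority, which is needed only to state explicit rates.

### 1.1 Formal setup

An *action* $a=(v,\tau)$ consists of an activity $v$ and a duration $\tau>0$. A *schedule* $S$ is a list of actions, and $\ell(S)$ is its total duration. We write $\oplus$ for concatenation. The *truncation* $S_{\langle x\rangle}$ stops $S$ at time $x$ and shortens the action then in progress. It equals $S$ when $x\ge\ell(S)$.

A function $f$ from schedules to $[0,1]$ is a *job* if the following hold for all schedules $S,S'$ and actions $a$:

1. (monotonicity) $f(S\oplus S')\ge\max\{f(S),f(S')\}$;
2. (submodularity) $f(S\oplus S'\oplus a)-f(S\oplus S')\le f(S\oplus a)-f(S)$.

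The *cost* of $S$ up to time $T$ is
$$c^T(f,S)=\int_0^T\big(1-f(S_{\langle x\rangle})\big)\,dx,$$
and $c(f,S)$ denotes the same integral over $[0,\infty)$.

Fix a positive integer $T$ and a finite set $\mathcal A$ of actions with integer durations. Functions $f_1,\dots,f_n$ are chosen in advance. In round $i$ the algorithm commits to a schedule $S_i$ and then learns $f_i$. With $S$ ranging over schedules of actions from $\mathcal A$, its two regrets are
$$R_{coverage}=\Big(1-\frac1e\Big)\sup_S\sum_{i=1}^n f_i(S_{\langle T\rangle})-\sum_{i=1}^n f_i(S_i),$$
$$R_{cost}=\sum_{i=1}^n c^T(f_i,S_i)-4\inf_S\sum_{i=1}^n c(f_i,S).$$
For coverage, the algorithm must keep to the budget $\mathbb E[\ell(S_i)]=T$.

### 1.2 Sufficient conditions

As in [13], we assume that each $f_i$ is monotone and replace submodularity by a bound on the rate of progress. Call a finite schedule $S$ *admissible* if, for all finite schedules $P_1,\dots,P_n$,
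$$\sum_{i=1}^n\big(f_i(P_i\oplus S)-f_i(P_i)\big)\le\ell(S)\max_{a=(v,\tau)\in\mathcal A}\frac1\tau\sum_{i=1}^n\big(f_i(P_i\oplus a)-f_i(P_i)\big).\tag{1.1}$$

**Condition 1.** Every truncation of a schedule of actions from $\mathcal A$ is admissible.

This is Condition 2 of [13] in the form used in their online analysis, where the maximum is over $\mathcal A$.

If the $f_i$ are jobs, every schedule $S=\langle a_1,\dots,a_m\rangle$ of actions from $\mathcal A$ is admissible. Indeed, adding the actions one at a time and using submodularity bounds the left side of (1.1) by $\sum_l\sum_i(f_i(P_i\oplus a_l)-f_i(P_i))$. The $l$-th term is at most the duration of $a_l$ times the maximum in (1.1). For jobs, Condition 1 therefore concerns only the interrupted last action. It holds, for instance, if an interrupted action contributes nothing.

We compare the algorithm with the least amount of work that an admissible schedule can leave unfinished at time $x$:
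$$h(x)=\inf\Big\{\sum_{i=1}^n\big(1-f_i(S)\big): S\text{ admissible},\ \ell(S)\le x\Big\}.$$
The empty schedule is admissible, so $h$ is a non-increasing function from $[0,\infty)$ to $[0,n]$. Under Condition 1, every schedule $S$ of actions from $\mathcal A$ satisfies
$$n-h(T)\ge\sum_{i=1}^n f_i(S_{\langle T\rangle})\qquad\text{and}\qquad\int_0^\infty h(x)\,dx\le\sum_{i=1}^n c(f_i,S).\tag{1.2}$$

### 1.3 Summary of results

The online greedy algorithm **OG** runs $L$ experts algorithms, whose regrets we denote by $r_1,\dots,r_L$. Put $\rho=\sum_{t=1}^T\max\{0,\mathbb E[r_t]\}$. Under Condition 1 we prove that $L=T$ gives
$$\mathbb E[R_{coverage}]\le\rho\qquad\text{and}\qquad\mathbb E[R_{cost}]\le T\rho,$$
and that the second bound holds for every $L\ge T$. With randomized weighted majority, the two regrets are $O(\sqrt{Tn\ln|\mathcal A|})$ and $O(T\sqrt{Tn\ln|\mathcal A|})$.

The coverage bound is that of [13]. The cost bound appears there only for unit durations. For general durations, [13] takes $L=T\ln n$ and obtains $O\big((\ln n)^{3/2}\,T\sqrt{Tn\ln|\mathcal A|}\big)$.

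The proof occupies §3 and §4. We do not revisit the lower bounds or the limited-feedback variants in [13].

## 2 Related Work

The algorithm, the greedy inequality (3.1), and the idea of bounding the experts' combined payoff by $n$ all come from Streeter and Golovin [13]. Theirs is the only earlier proof we know that covers both objectives and general durations.

The recurrence behind the factor $1-\frac1e$ is due to Nemhauser, Wolsey and Fisher [9], and Lemma 1 is its usual version with errors. Later work on online coverage includes that of Ross *et al.* [12], Harvey *et al.* [6], Niazadeh *et al.* [10], and Nikolaou and Terzi [11], for cardinality or matroid constraints. Ross *et al.* also apply the recurrence to expected values, and they bound the experts' regret by solving a quadratic inequality, as we do in Theorem 2. They mention a min-sum variant but omit its analysis.

The factor 4 is the harder half of the theorem. It goes back to Bar-Noy *et al.* [2]. The standard proof, by Feige, Lovász and Tetali [4], assigns prices to the covered elements and fits a shrunken histogram of these prices inside the histogram of the optimum. Happach *et al.* [5] give a general version. The prices are ratios of remaining work to current progress. To allow additive errors, [13, Theorem 7] corrects both terms of each ratio and treats separately the case where the corrected remaining work is negative.

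Closest to our argument is that of Al-Thani, Cui and Nagarajan [1], who build on Im *et al.* [7]. They compare the greedy policy at time $t$ with the optimum at a fixed fraction of $t$, and that idea should be credited to this line of work. They bound the integral of a greedy score over each interval $(t,\infty)$ from both sides and then evaluate a double integral. Their result concerns an offline policy run to completion, and includes the factor 4 for MIN-SUM SET COVER.

Our contribution is to reduce this comparison to one telescoping sum, stopped at a finite horizon, and to use the term left over. The sum is linear, so errors and expectations pass through it with no further argument. The leftover term replaces the additional experts and the tail bound on schedule length in [13, Theorem 10]. Those steps would remain if one only substituted another proof of the offline factor 4.

## 3 Offline Analysis

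This section proves two lemmas about sequences of numbers. Let $u_0,\dots,u_T\in[0,n]$, and let $g_t,\rho_t\ge0$. Suppose that for $1\le t\le T$,
$$u_{t-1}\le h(x)+x\,g_t\quad\text{for all }x\ge0,\tag{3.1}$$
$$g_t\le u_{t-1}-u_t+\rho_t.\tag{3.2}$$
One should think of $u_t$ as the work remaining after $t$ greedy steps, $g_t$ as the best rate of progress available at step $t$, and $\rho_t$ as the error made at that step. Write $\rho=\sum_{t=1}^T\rho_t$.

### 3.1 Maximizing coverage

**Lemma 1.** $\;n-u_T\ge\big(1-\frac1e\big)\big(n-h(T)\big)-\rho$.

*Proof.* Substitute (3.2) into (3.1) with $x=T$. This gives
$$u_t-h(T)\le\Big(1-\frac1T\Big)\big(u_{t-1}-h(T)\big)+\rho_t.$$
Iterating from $u_0\le n$ yields $u_T-h(T)\le(1-\frac1T)^T(n-h(T))+\rho\le\frac1e(n-h(T))+\rho$. □

### 3.2 Minimizing cost

**Lemma 2.** $\;\displaystyle\sum_{t=1}^Tu_{t-1}+Tu_T\le4\int_0^{T/2}h(x)\,dx+T\rho$.

*Proof.* Substitute (3.2) into (3.1) with $x=t/2$, multiply by 2, and rearrange:
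$$u_{t-1}+\big[\,t\,u_t-(t-1)\,u_{t-1}\big]\le2h(t/2)+t\rho_t.$$
Now sum over $t$. The brackets add up to $Tu_T$. On the right, $t\rho_t\le T\rho_t$, and $2h(t/2)\le4\int_{(t-1)/2}^{t/2}h(x)\,dx$ because $h$ is non-increasing. □

## 4 Online Algorithms

In this section we check that the expected remaining work of **OG** satisfies (3.1) and (3.2), and that the left side of Lemma 2 bounds its expected cost.

### 4.1 Background: the experts problem

In each round, an experts algorithm picks one of $k$ options and then sees a payoff in $[0,1]$ for every option. Let $G$ be the largest total payoff of a single option. The algorithm's *regret* is $G$ minus the total payoff of its own picks. We use the same guarantee as [13, §4.1].

**Fact 1** ([8]; see also [3]). *There is an absolute constant $C$ such that, on every fixed sequence of payoffs, randomized weighted majority (WMR) with its learning rate tuned by doubling has expected regret at most $C\sqrt{G\ln k}$.*

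The bound is often written with an extra term $O(\ln k)$. That term can be absorbed because regret never exceeds $G$.

### 4.2 The online greedy algorithm

> **Algorithm OG** [13]
>
> Input: experts algorithms $\mathcal E_1,\dots,\mathcal E_L$, each with option set $\mathcal A$ and its own random bits.
>
> In round $i$, starting from the empty schedule $S_{i,0}$:
>
> 1. For $t=1,\dots,L$, obtain an action $a^i_t=(v,\tau)$ from $\mathcal E_t$ and toss a fresh coin. With probability $1/\tau$ put $S_{i,t}=S_{i,t-1}\oplus a^i_t$. Otherwise put $S_{i,t}=S_{i,t-1}$.
> 2. Play $S_i=S_{i,L}$ and observe $f_i$.
> 3. Report to each $\mathcal E_t$, for each $a=(v,\tau)\in\mathcal A$, the payoff
> $$p^i_t(a)=\frac1\tau\big(f_i(S_{i,t-1}\oplus a)-f_i(S_{i,t-1})\big)\in[0,1].$$

Let $G_t=\max_{a\in\mathcal A}\sum_ip^i_t(a)$, so that $\mathcal E_t$ has regret $r_t=G_t-\sum_ip^i_t(a^i_t)$. Define
$$u_t=\sum_{i=1}^n\mathbb E\big[1-f_i(S_{i,t})\big],\qquad g_t=\mathbb E[G_t],\qquad\rho_t=\max\{0,\mathbb E[r_t]\},$$
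and again write $\rho=\sum_{t=1}^T\rho_t$.

**Theorem 1.** *Let $f_1,\dots,f_n$ be monotone, and run **OG** with any experts algorithms and any $L\ge T$. Then $\mathbb E[\ell(S_{i,T})]=T$ for each $i$, and*
$$\sum_{i=1}^n\mathbb E\big[f_i(S_{i,T})\big]\ge\Big(1-\frac1e\Big)\big(n-h(T)\big)-\rho,\tag{4.1}$$
$$\sum_{i=1}^n\mathbb E\big[c^T(f_i,S_i)\big]\le4\int_0^{T/2}h(x)\,dx+T\rho.\tag{4.2}$$
*In particular, under Condition 1, $\mathbb E[R_{coverage}]\le\rho$ when $L=T$, and $\mathbb E[R_{cost}]\le T\rho$ whenever $L\ge T$.*

*Proof.* Let $S$ be admissible with $\ell(S)\le x$. For every outcome of the random choices, monotonicity and (1.1) give
$$\sum_if_i(S)\le\sum_if_i(S_{i,t-1}\oplus S)\le\sum_if_i(S_{i,t-1})+xG_t.$$
Taking expectations and optimizing over $S$ proves (3.1).

Next, condition on $S_{i,t-1}$ and on $a^i_t=(v,\tau)$. The action is appended with probability $1/\tau$. So in conditional expectation, step $t$ adds $p^i_t(a^i_t)$ to the value of $f_i$ and adds 1 to the length of the schedule. The first fact gives $u_{t-1}-u_t=g_t-\mathbb E[r_t]$, which implies (3.2). The second gives $\mathbb E[\ell(S_{i,T})]=T$. Lemma 1 now proves (4.1).

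At any time $x\ge\ell(S_{i,t})$, the truncation of $S_i$ begins with $S_{i,t}$, so its value is at least $f_i(S_{i,t})$. Splitting the cost integral at the times $\ell(S_{i,t})$ therefore gives
$$c^T(f_i,S_i)\le\sum_{t=1}^T\big(\ell(S_{i,t})-\ell(S_{i,t-1})\big)\big(1-f_i(S_{i,t-1})\big)+T\big(1-f_i(S_{i,T})\big).$$
The last term covers whatever part of $[0,T]$ remains after $S_{i,T}$ ends. The $t$-th length increment has mean 1 given $S_{i,t-1}$, so
$$\sum_i\mathbb E\big[c^T(f_i,S_i)\big]\le\sum_{t=1}^Tu_{t-1}+Tu_T.$$
Lemma 2 now proves (4.2). The two regret bounds follow from (1.2). □

### 4.3 Regret bounds with weighted majority

**Theorem 2.** *In the setting of Theorem 1, let each $\mathcal E_t$ be WMR. Then*
$$\rho\le C\sqrt{Tn\ln|\mathcal A|}+C^2T\ln|\mathcal A|.\tag{4.3}$$
*Under Condition 1, for every $n$, we have $\mathbb E[R_{coverage}]=O\big(\sqrt{Tn\ln|\mathcal A|}\big)$ when $L=T$, and $\mathbb E[R_{cost}]=O\big(T\sqrt{Tn\ln|\mathcal A|}\big)$ whenever $L\ge T$.*

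*Proof.* Let $k=|\mathcal A|$. The payoffs of $\mathcal E_t$ are determined by the choices and coins of steps $1,\dots,t-1$, which are independent of the random bits of $\mathcal E_t$. Applying Fact 1 conditionally on these payoffs, and then Jensen's inequality, gives $\rho_t\le C\sqrt{g_t\ln k}$. Summing (3.2) gives $\sum_{t=1}^Tg_t\le n+\rho$. By Cauchy–Schwarz,
$$\rho^2\le C^2\,T\,(n+\rho)\ln k,$$
and solving this quadratic inequality gives (4.3).

If $n\ge T\ln k$, then $\rho\le(C+C^2)\sqrt{Tn\ln k}$ and we apply Theorem 1. Otherwise $n\le\sqrt{Tn\ln k}$, and the trivial bounds $R_{coverage}\le n$ and $R_{cost}\le Tn$ suffice. □

Theorem 8 of [13] is the case of unit durations, and their Theorem 9 is the coverage bound. Their Theorem 10 follows from the cost bound with $L=\lceil T\ln n\rceil$ when $n\ge3$, and from $R_{cost}\le2T$ when $n\le2$.

Our statements spell out three conventions that are implicit in [13]. The maximum in (1.1) is over $\mathcal A$, a negative expected regret counts as zero, and the intermediate estimate $\rho=O(\sqrt{Tn\ln|\mathcal A|})$ is for $n\ge T\ln|\mathcal A|$. Appendix A shows that none of the three can simply be dropped.

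## 5 Open Problems

The argument leaves two questions unanswered.

1. *The refined greedy rule.* Streeter and Golovin ask for an online version of the rule that divides an action's gain by the cost it incurs rather than by its duration. Can a linear inequality like that of Lemma 2 yield one?
2. *Dependence on the horizon.* Step $t$ contributes $t\rho_t$ to the cost regret, and late steps have small payoffs when jobs finish early. What is the best regret bound in terms of the optimal cost rather than $T$?

## 6 Conclusions

Both guarantees of the online greedy algorithm follow from inequality (3.1), evaluated at $x=T$ and at $x=t/2$. Once the boundary term of the second sum is kept, general durations need only linearity of expectation and have the same regret bounds as unit durations.

## Appendix A: Additional Examples

These examples justify the conventions listed at the end of §4. The proofs do not depend on them.

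**Example 1** (the maximum must be over $\mathcal A$). Let $\mathcal A=\{(v_1,1),(v_2,1)\}$. Let every $f_i$ equal 1 on schedules that contain some $(v_1,\tau)$ with $\tau\ge\frac1{16}$ or some $(v_2,\tau)$ with $\tau\ge1$, and 0 on all others. These functions are jobs, so (1.1) would hold for every $S$ if its maximum ranged over all actions. The two actions in $\mathcal A$ always receive equal payoffs, so WMR starts with $v_2$ half the time. Its expected cost per job is at least $\frac12$, while the optimum is $\frac1{16}$. Hence $\mathbb E[R_{cost}]\ge n/4$.

**Example 2** (negative regret cannot be credited). Let $L=T=2$, and take $n\ge2$ unit actions $a_1,\dots,a_n$. Let $f_i$ be the indicator that the schedule contains $a_i$. If $\mathcal E_1$ happens to pick $a_i$ in each round $i$, then $r_1=1-n$ and $r_2=0$. However, $R_{coverage}=2(1-\frac1e)-n>r_1+r_2$.

**Example 3** (the second term of (4.3) cannot be omitted). Let $n=1$, take $T\ge2$ unit actions, and let $f_1$ be the indicator that the schedule contains one particular action. WMR picks uniformly in its first round, so $\mathbb E[r_t]=(1-\frac1T)^t\ge\frac14$ for $t\le T$. Thus $\rho\ge T/4$, which is not $O(\sqrt{T\ln T})$.
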